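# The exact price of long episodes when learning to route in skill-based queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Kempen, Sanders, Sloothaak and Wolf learn the payoffs of a skill-based queueing system by holding one basic solution of a transport program during each episode. Episode $k$ lasts about $\alpha\ln^\beta k$, with $\beta>1$, and their regret bounds leave a gap between $\ln t$ and $\ln^{2\beta}t$. We close this gap for the class of all policies with this design. The optimal regret is
$$\frac{\alpha\,\Gamma}{\beta\ln\beta}\cdot\frac{\ln^\beta t}{\ln\ln t}.$$
Here $\Gamma$ is the value of a set cover problem. It involves no Kullback–Leibler divergence and is NP-hard to approximate, even with two servers. The result follows from matching bounds for a general family of episode schedules. We also find the exact constant for episodes of length $\alpha\ln k$. It exceeds the Lai–Robbins constant for every $\alpha>0$.

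## 1 Introduction

A contact center that does not know which agent suits which customer must learn this while keeping its queues stable. Episodes are a convenient way to separate the two tasks: fix the routing rates, let the queues settle, observe the payoffs, and choose again.

The algorithm UCB QR of van Kempen, Sanders, Sloothaak and Wolf [1] works in this way. Its action set $\mathcal A$ consists of the basic feasible solutions of a linear program (LP). With $J$ servers, episode $k$ has length
$$H_k=\alpha\ln^\beta(2Jk)+H_0,\qquad \beta>1. \tag{1}$$
Theorem 2 of [1] bounds the regret by $O(\alpha|\mathcal A|\ln^{2\beta}t)$, and Theorem 1 of [1] gives a lower bound of order $\ln t$.

We ask how far the upper bound can be lowered if the actions and episodes are kept, but the rule that selects actions is arbitrary. Three observations lead to the answer.

*Why long episodes are wasteful.* By time $t$, a learner needs about $\ln t$ samples of each line that could turn out to be optimal. One exploratory episode delivers about $\ln^\beta t$ samples, and all must be paid for at once. They suffice until time about $\exp(\ln^\beta t)$.

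*Why the constant is combinatorial.* Multiplying the required number of samples by a constant hardly changes how often one must explore. Only the cost of visiting every such line once remains.

*Why random timing helps.* Exploration at fixed times produces regret peaks of order $\ln^\beta t$. A random shift of these times lowers the peaks of the expected regret by a factor of order $\ln\ln t$. We show that no further gain is possible.

### 1.1 Main contributions

**Regret lower bound.** Theorem 1 applies to every rule for selecting actions, including rules that randomize, watch the queues and reallocate waiting customers. It assumes only that the regret is polynomially sublinear.

**Matching policy.** Theorem 2 gives one policy that attains the bound, including the constant, for almost every payoff vector. Under (1), it removes the factor $|\mathcal A|$ and gains a factor of order $\ln^\beta t\,\ln\ln t$ over the bound of [1].

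**Logarithmic episodes.** Theorem 3 gives the exact constant $V_\alpha$ when $H_k=\alpha\ln k+O(1)$ and customers are not reallocated.

| Episode length | Optimal regret |
|---|---|
| $\alpha\ln k$ | $V_\alpha\ln t$ |
| $\alpha\ln^\beta k$, $\beta>1$ | $\dfrac{\alpha\Gamma}{\beta\ln\beta}\dfrac{\ln^\beta t}{\ln\ln t}$ |
| $\alpha k^p$, $p>0$ | $\dfrac{\Gamma H_n}{p\,\ln n\,\ln\ln n\,\ln\ln\ln n\cdots}$ after $n$ episodes |

Optimality refers to the limit superior, that is, to guarantees that hold at all large times. The lower bounds concern episodic policies, not unrestricted routing.

### 1.2 Related literature

The closest work is [1], from which we take the model, the actions and the dual description of the gaps. Fu and Modiano [2] obtain polylogarithmic regret for a known horizon with a different, queue-dependent design.

Our lower bounds start from the change of measure of Lai and Robbins [3] and Burnetas and Katehakis [4]. Salomon, Audibert and El Alaoui [5] extended it to policies with polynomial regret, and Lemma 3 below is their argument in our model. Algorithm 1 builds on sparse forced exploration [6]. Algorithm 2 uses the KL-UCB index [7] as a safeguard.

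Dai, Gai, Krishnamachari and Zhao [8] use predetermined growing blocks for restless bandits. Like [1], they bound the regret by the block length times a logarithm. In batched bandits [9, 10], a batch can be split among the arms, so a learner can buy few samples in a long batch. That is not possible here. To our knowledge, the rates above are new even for classical bandits with one arm per block.

Shifting a geometric schedule at random is a standard device in online search and bidding [11, 12], and we borrow it from there.

### 1.3 Outline

Section 2 defines the model. Sections 3 and 4 give the lower and upper bounds for long episodes. Section 5 treats logarithmic episodes. All proofs are in the appendices.

## 2 Model description

### 2.1 Arrival and service process

Customers of type $i$ arrive in independent Poisson streams of rate $\lambda_i>0$. Server $j\in\{1,\dots,J\}$ has exponential service times of rate $\mu_j$. The set $\mathcal L$ contains the $L$ compatible pairs $\ell=(ij)$, called lines.

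Each completion on line $\ell$ yields an independent Bernoulli payoff with unknown mean $\theta_\ell\in(0,1)$. We write $D_\ell(t)$ for the number of these completions by time $t$, and $Q(t)$ for the total number of customers present. The system starts empty.

### 2.2 Optimal transport LP

Fix $\varepsilon>0$ and consider
$$\max_{x\ge0}\ \sum_\ell\theta_\ell x_\ell\quad\text{subject to}\quad\sum_jx_{ij}=\lambda_i,\qquad\sum_ix_{ij}\le\mu_j-\varepsilon .$$
As in [1], the LP is feasible and all its basic feasible solutions $x^a$, $a\in\mathcal A$, are nondegenerate. We call them actions. Action $a$ *uses* the lines in $\mathcal L^a=\{\ell:x^a_\ell>0\}$. Its gap $d^a$ is the optimal value minus the value of $x^a$. Let $x_{\min}$ be the smallest positive $x^a_\ell$.

Let $\Theta\subset(0,1)^L$ be the set of vectors with a unique optimal action $a^*$, and put $O=\mathcal L^{a^*}$. The basis of $a^*$ determines dual variables $(v,w)$ as linear functions of $(\theta_\ell)_{\ell\in O}$. For $\ell=(ij)$, define
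$$b_\ell=v_i+w_j,\qquad \phi_\ell=b_\ell-\theta_\ell .$$
We write $b_\ell(\xi)$ for the same linear function evaluated at another vector $\xi$. We use three standard facts about reduced costs [13].

- **(F1)** If $\xi$ is close enough to $\theta$ on $O$, and $\xi_\ell<b_\ell(\xi)$ for all $\ell\notin O$, then $a^*$ is the unique optimal action for $\xi$.
- **(F2)** We have $\phi_\ell>0$ for $\ell\notin O$, and $d^a\ge\sum_\ell\phi_\ell x^a_\ell$.
- **(F3)** Pivoting $\ell\notin O$ into the basis gives an action $a(\ell)$ that uses $\ell$ and has gap $\phi_\ell x_\ell^{a(\ell)}$. It becomes the unique optimum when $\theta_\ell$ is raised slightly above $b_\ell$.

By (F3), some set $S_0$ of at most $L$ actions uses every line. We fix one such set, independently of $\theta$.

The *contested* lines are those that could become optimal:
$$\mathcal M=\{\ell\notin O:\ b_\ell<1\}.$$
For them, put $K_\ell=\mathrm{kl}(\theta_\ell,b_\ell)$, where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. We call $\theta\in\Theta$ *generic* if no $b_\ell$ equals $1$. Every vector outside finitely many hyperplanes is generic.

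### 2.3 Routing policies

Fix nondecreasing lengths $H_k>0$, and let $T_k=H_1+\dots+H_k$. At time $T_{k-1}$, an *episodic policy* selects an action $A_k$. It may use the whole history and private randomness.

During episode $k$, an arriving type-$i$ customer is assigned to line $(ij)$ with probability $x^{A_k}_{ij}/\lambda_i$. Each server works on its assigned customers in order of arrival. When $A_k\ne A_{k-1}$, a policy with *reallocation* may also reassign waiting customers to lines used by $A_k$.

We consider two regimes.

- **Long episodes.** The sequence $H_k$ is regularly varying and $H_k/\ln k\to\infty$. Reallocation is allowed. This includes UCB QR.
- **Logarithmic episodes.** We have $H_k=\alpha\ln k+O(1)$ with $\alpha>0$, and there is no reallocation.

In both, $H_{k+1}/H_k\to1$, and for some $p\ge0$ we have $H_k=k^{p+o(1)}$ and $T_k=k^{p+1+o(1)}$.

### 2.4 Regret formulation

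The regret of [1] is
$$R^\theta(t)=\sum_\ell\theta_\ell\bigl(tx^{a^*}_\ell-\mathbb E^\theta D_\ell(t)\bigr).$$
A policy is *admissible* if every $\xi\in\Theta$ has an $\omega\in(0,1)$ with $R^\xi(t)\le t^\omega$ for large $t$. It is *uniformly good* if every $\omega>0$ works. Any policy that meets the guarantee of [1] is uniformly good.

We drop $\theta$ from the notation when it is clear. The positive constants $c,C$ may change from line to line.

## 3 Regret lower bound

### 3.1 Regret decomposition

The lemmas in this subsection hold in both regimes. The first shows that no choice of actions can destabilize the queues.

**Lemma 1.** *There are $\gamma,C>0$, independent of the policy, such that $\mathbb Ee^{\gamma Q(t)}\le C$ for all $t$.*

Let $A(u)$ be the action in force at time $u$, and define the *nominal regret*
$$\bar R(t)=\mathbb E\int_0^td^{A(u)}\,du .$$

**Lemma 2.** *Let $\theta\in\Theta$. For each $\delta>0$ there is $C_\delta$ such that $|R(t)-\bar R(t)|\le\delta\bar R(t)+C_\delta$ for all $t$. Also, $\mathbb ED_\ell(t)\le C(1+\bar R(t))$ for $\ell\notin O$.*

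**Lemma 3.** *Let $\theta\in\Theta$ and $\ell\in\mathcal M$. For an admissible policy, there is $\chi>0$ with $\mathbb P(D_\ell(t)\le\chi\ln t)\to0$. For a uniformly good policy, every $\chi<1/K_\ell$ works.*

### 3.2 Regret lower bound

Until Section 5, episodes are long. The cost of visiting every contested line once is
$$\Gamma(\theta)=\min\Bigl\{\sum_{a\in S}d^a:\ S\subseteq\mathcal A,\ \mathcal M\subseteq\bigcup_{a\in S}\mathcal L^a\Bigr\}. \tag{2}$$
It is positive whenever $\mathcal M\neq\emptyset$.

Samples collected in episode $k$ suffice until roughly episode $F_s(k)=\lceil e^{sH_k}\rceil$, for some constant $s$. We measure time in units of this lifetime. A *clock* is a nondecreasing sequence $(y_k)$ with $y_0=0$ such that
$$y_{F_s(k)}-y_k\to1\qquad\text{for every }s>0. \tag{3}$$
We assume that the schedule has a clock. For (1), one can take $y_k=\ln\ln\ln k/\ln\beta$ for large $k$. Define
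$$G_n=\sum_{k\le n}H_k(y_k-y_{k-1}),\qquad G(t)=G_n\quad\text{for }T_{n-1}<t\le T_n .$$

**Theorem 1.** *For every admissible episodic policy and every $\theta\in\Theta$,*
$$\limsup_{t\to\infty}\frac{R^\theta(t)}{G(t)}\ge\Gamma(\theta).$$

The proof is in Appendix A. It shows that a policy must pay for a complete cover in almost every unit of the clock.

The consistency condition of [1] requires only that optimal lines be sampled often in probability. Nearly the same rate is forced under an even weaker condition.

**Proposition 1.** *Let $H_k\sim\alpha\ln^\beta k$ with $\beta>1$. Suppose that $\mathbb P^\xi(D_\ell(t)\le m)\to0$ for all $m$, all $\xi\in\Theta$ and all $\ell\in O(\xi)$. If $\theta\in\Theta$ and $\mathcal M\ne\emptyset$, then for every $\delta>0$,*
$$\limsup_{t\to\infty}\frac{R^\theta(t)(\ln\ln t)^{1+\delta}}{\ln^\beta t}=\infty .$$

## 4 An optimal episodic routing policy

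### 4.1 Description of the algorithm

The policy runs on a slightly fast clock, so that it renews its samples before they expire.

**Lemma 4.** *We have $G_n\to\infty$ and $G_n=O(H_n)$. There are integers $F(k)>k$ with $\ln F(k)=o(H_k)$, and a nondecreasing sequence $(z_k)$, such that*
$$z_k-z_{k-1}=(1+o(1))(y_k-y_{k-1}),\qquad z_{F(k)}\ge z_k+1\ \text{ for large }k.$$

The *empirical mean* of a line over a set of episodes counts only the episodes whose action uses that line. It is $0$ if there are no samples.

**Algorithm 1.** Draw $Y$ uniformly from $[0,1)$. Call episode $k$ *due* if $\lfloor z_k+Y\rfloor>\lfloor z_{k-1}+Y\rfloor$. Round $1$ starts at episode $k_1=1$. Round $n+1$ starts at the first due episode $k_{n+1}\ge k_n+2L$. The policy stores an estimate $\xi$ of $\theta$, and round $n$ proceeds as follows.

1. With probability $n^{-1/2}$, go to step 4. Also go there if $\xi\notin\Theta$.
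2. Take an inclusion-minimal set attaining $\Gamma(\xi)$ and add $a^*(\xi)$. Play each of these actions for one episode. Call the lines they use *sampled*.
3. Let $\hat\theta_\ell$ be the empirical mean from step 2 for sampled lines, and $1$ for other lines. Choose an optimal action for $\hat\theta$. If it uses only sampled lines, hold it until the next round. Otherwise, go to step 4.
4. Play each action of $S_0$ for one episode. Replace $\xi$ by the resulting empirical means. Hold an optimal action for $\xi$ until the next round.

Steps 2 and 4 together take at most $2L$ episodes.

The algorithm does not reallocate. Customers are therefore assigned to server $j$ at rate at most $\mu_j-\varepsilon$, so the load constraint of [1] holds at all times. Its expected backlog is bounded by Lemma 1.

### 4.2 Regret upper bound

**Theorem 2.** *Algorithm 1 has regret $O(G(t))$ for every $\theta\in\Theta$ and is admissible. For every generic $\theta$,*
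$$\limsup_{t\to\infty}\frac{R^\theta(t)}{G(t)}=\Gamma(\theta).$$

Define $\Lambda(u)=u$ on $[1,e]$ and $\Lambda(u)=u\Lambda(\ln u)$ for $u>e$. Thus $\Lambda(u)=u\ln u\,\ln\ln u\cdots$, keeping the factors that are at least $1$.

**Corollary 1.** *Let $\theta$ be generic. Both minima below are over admissible episodic policies.*

*(i) If $H_k\sim\alpha\ln^\beta k$ with $\beta>1$, then*
$$\min\ \limsup_{t\to\infty}\frac{R^\theta(t)\ln\ln t}{\ln^\beta t}=\frac{\alpha\Gamma(\theta)}{\beta\ln\beta}.$$

*(ii) If $H_k\sim\alpha k^p$ with $p>0$, and $n(t)$ is the episode containing $t$, then*
$$\min\ \limsup_{t\to\infty}\frac{R^\theta(t)\,\Lambda(\ln n(t))}{H_{n(t)}}=\frac{\Gamma(\theta)}p .$$

### 4.3 Proof outline

Call episode $k$ *$\zeta$-typical* if each line $\ell\in\mathcal L^{A_k}$ has at least $(1-\zeta)x_\ell^{A_k}H_k$ completions in it, and their mean payoff is within $\zeta$ of $\theta_\ell$.

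**Lemma 5.** *In both regimes, for $\zeta\in(0,1/2]$, episode $k$ fails to be $\zeta$-typical with probability at most $C\zeta^{-2}e^{-c\zeta^2H_k}$. The constants do not depend on the policy.*

In particular, the bound holds conditionally on any variables that the policy draws in advance.

Appendix B proves Theorem 2 in three steps. First, holding a wrong action between rounds costs $O(1)$ in total. Second, with probability tending to one, a round plays a cheapest cover. Third, averaging over $Y$ turns the cost of the rounds into $\Gamma G$.

### 4.4 Discussion

**Size of the constant.** Taking the pivots of (F3) in (2) gives
$$\Gamma\le\sum_{(ij)\in\mathcal M}\phi_{ij}(\mu_j-\varepsilon).$$
Compared with [1, Theorem 2], both the factor $|\mathcal A|$ and the term in $w$ disappear. In the example of [1, Section 5.1], the only contested line is $(12)$, and $\Gamma=0.055$.

**Computing the constant.** The Lai–Robbins constant $\sum_{\ell\in\mathcal M}\phi_\ell/K_\ell$ can be read off from one LP solution. The constant $\Gamma$ is harder to compute.

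**Proposition 2.** *Approximating $\Gamma$ within any constant factor is NP-hard, even for two servers and generic $\theta$. The total gap of the pivots $a(\ell)$, $\ell\in\mathcal M$, can exceed $\Gamma$ by an arbitrarily large factor.*

**Scope.** The asymptotics in Corollary 1(i) set in very late when $\beta$ is near $1$. The factor $\ln\ln t$ is a gain in expectation only, since each exploratory episode still costs order $H_k$. Our results bound what any selection rule can achieve, but do not determine the regret of UCB QR itself.

## 5 Episodes of logarithmic length

The analysis in [1] couples an initially empty queue to a stationary one during a warm-up period. With load $\rho$ and service rate $\mu$, the two have not met by time $\tau$ with probability at least $\rho e^{-\mu\tau}$. A failure probability of at most $1/k$ therefore needs a warm-up of order at least $\ln k$. We now find the optimal regret at this boundary.

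### 5.1 The optimal constant

Put $y_k=\ln\ln k$ for $k\ge3$, and $y_k=0$ otherwise. As a function of $y$, the number of samples divided by $\ln k$ decays like $e^{-y}$. An episode with action $a$ raises it by about $\alpha x^a_\ell$ on line $\ell$. This leads to a deterministic replenishment problem.

A *calendar* has an integer length $P\ge1$ and finitely many entries $(u_m,a_m)\in[0,P)\times\mathcal A$. We call $u_m$ the date of the entry. The *stock* and *rate* of the calendar are
$$\sigma_\ell(u)=\alpha\sum_{m:\,u_m\le u}x_\ell^{a_m}e^{u_m-u},\qquad\text{rate}=\frac\alpha P\sum_md^{a_m}.$$
A calendar *supports* a vector $\kappa$ if $\sigma_\ell(u)\ge\kappa_\ell$ for all $\ell$ and all $u\in[0,P)$.

From now on, $\kappa=\kappa(\theta)$ equals $1/K_\ell$ on $\mathcal M$ and $0$ elsewhere. Let $V_\alpha(\theta)$ be the infimum of the rates of the calendars that support $\kappa$.

**Theorem 3.** *With logarithmic episodes, every uniformly good episodic policy satisfies*
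$$\limsup_{t\to\infty}\frac{R^\theta(t)}{\ln t}\ge V_\alpha(\theta)\qquad\text{for all }\theta\in\Theta .$$
*Algorithm 2 below is uniformly good and gives equality for every generic $\theta$.*

**Proposition 3.** *Let $\psi(z)=z/\ln(1+z)$, and let $\underline x_\ell$ be the smallest positive flow on $\ell$ in any action. Then*
$$\sum_{\ell\in\mathcal M}\frac{\phi_\ell}{K_\ell}\,\psi(\alpha\underline x_\ell K_\ell)\ \le\ V_\alpha\ \le\ \sum_{\ell\in\mathcal M}\frac{\phi_\ell}{K_\ell}\,\psi\bigl(\alpha x^{a(\ell)}_\ell K_\ell\bigr).$$

Since $\psi>1$, the constant $V_\alpha$ strictly exceeds the Lai–Robbins constant whenever $\mathcal M\ne\emptyset$. It tends to that constant as $\alpha\downarrow0$.

With one customer type and $\lambda<\min_j\mu_j-\varepsilon$, the model is a classical bandit. The two bounds then agree:
$$V_\alpha=\sum_{j:\,\theta_j<\theta^*}\frac{\alpha\lambda(\theta^*-\theta_j)}{\ln\bigl(1+\alpha\lambda\,\mathrm{kl}(\theta_j,\theta^*)\bigr)},\qquad\theta^*=\max_j\theta_j .$$

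### 5.2 Description of the algorithm

For $n\ge L$, let $\mathcal C_n$ be the finite set of calendars that have length at most $n$, have at most $n$ entries, have dates in $\mathbb Z/n!$, and contain $S_0$ at date $0$. Scalars are added to vectors coordinatewise.

**Algorithm 2.** Draw independent variables $Y_n$, uniform on $[2^n,2^{n+1})$, for $n\ge L$.

1. Plan stage $n$ just before the first episode with $y_k\ge2^n$. Let $\xi_n$ be the empirical means from the opening copy of $S_0$ in stage $n-2$.
2. Among the calendars in $\mathcal C_n$ that support $\kappa(\xi_n)+3/n$, let $\mathfrak c_n$ have the least rate under $\xi_n$. Use a fixed member of $\mathcal C_n$ if none qualifies, or if $\xi_n$ is unavailable or not generic.
3. The entries of stage $n$ are obtained by laying copies of $\mathfrak c_n$ end to end from date $Y_n$. Drop those with dates at or after $Y_{n+1}$.
4. In episode $k$, play the earliest unplayed entry with date at most $y_k$. If there is none, call the episode *free* and play an optimal action for the index vector
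$$U_\ell(k)=\max\bigl\{q\in[\hat\theta_\ell,1]:\ D_\ell(T_{k-1})\,\mathrm{kl}(\hat\theta_\ell,q)\le f(k)\bigr\},\qquad f(k)=\ln k+3y_k .$$
Here $\hat\theta_\ell$ is the mean of all past payoffs of $\ell$, and $U_\ell(k)=1$ if there are none.

## Appendix A. Proof of Theorem 1

Let $q_k=\mathbb Ed^{A_k}$ and $M_n=\sum_{k\le n}q_k$. Then $\bar R(T_n)=\sum_{k\le n}H_kq_k$.

**Lemma A.1.** *Let $(y_k)$ be any sequence with $y_0=0$. If $\bar R(T_n)\le\rho\sum_{k\le n}H_k(y_k-y_{k-1})+C$ for all $n$, then $M_n\le\rho y_n+C/H_1$.*

*Proof.* The sums $B_n=\sum_{k\le n}H_k(q_k-\rho(y_k-y_{k-1}))$ are at most $C$. Since $H_k$ is nondecreasing, summation by parts gives
$$M_n-\rho y_n=\frac{B_n}{H_n}+\sum_{k<n}B_k\Bigl(\frac1{H_k}-\frac1{H_{k+1}}\Bigr)\le\frac C{H_1}.\qquad\square$$

*Proof of Theorem 1.* Let $\rho>\limsup R(t)/G(t)$ be finite. We show that $\rho\ge\Gamma$.

By Lemmas 2 and 4, $\bar R(T_n)\le\rho G_n+C$ for all $n$. Lemma A.1 gives
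$$M_n\le\rho y_n+C. \tag{4}$$
Lemmas 1, 2 and 4 also give $\mathbb E[D_\ell(T_k)+Q(T_k)]\le CH_k$ for $\ell\in\mathcal M$.

Fix $\delta\in(0,1/2)$, and take $\chi$ from Lemma 3, valid for all $\ell\in\mathcal M$. By Markov's inequality there is an $s>0$ such that, for every $k$, with probability at least $1-\delta$,
$$D_\ell(T_k)+Q(T_k)\le\chi sH_k\qquad\text{for all }\ell\in\mathcal M.$$

Put $k'=F_s(k)$. For large $k$, we have $k'>k$ and $\ln T_{k'}\ge sH_k$. Lemma 3 then shows that, with probability at least $1-2\delta$,
$$D_\ell(T_{k'})>D_\ell(T_k)+Q(T_k)\qquad\text{for all }\ell\in\mathcal M. \tag{5}$$

If none of $A_{k+1},\dots,A_{k'}$ uses $\ell$, then no customer is assigned or reassigned to $\ell$ in those episodes, and (5) fails. So on the event (5) these actions cover $\mathcal M$, and their gaps sum to at least $\Gamma$. Hence, for all large $k$,
$$M_{F_s(k)}-M_k\ge(1-2\delta)\Gamma .$$

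Iterate $k_{r+1}=F_s(k_r)$ from a large $k_0$. Then $M_{k_r}\ge(1-2\delta)\Gamma r$, while $y_{k_r}\sim r$ by (3). Now (4) gives $\rho\ge(1-2\delta)\Gamma$. Let $\delta\downarrow0$. $\square$

## Appendix B. Proof of Theorem 2

Fix $\theta\in\Theta$, and choose $\zeta\in(0,1/2]$ with
$$2\zeta\sum_i\lambda_i<\min_{a\ne a^*}d^a. \tag{6}$$

Given $Y$, the indices $k_n$ are deterministic. By Lemma 4, every interval $(k,F(k)]$ with large $k$ contains a due episode. Enlarging finitely many values of $F$, we may assume that
$$k_{n+1}\le F(k_n+2L)\qquad\text{for all }n. \tag{7}$$

Call round $n$ *good* if its first $2L$ episodes are $\zeta$-typical. By Lemma 5, given $Y$, this fails with probability at most $Ce^{-cH_{k_n}}$.

*Step 1. The held actions.* In a good round, the held action $a$ is optimal for a vector that is at least $\theta-\zeta$ everywhere and at most $\theta+\zeta$ on $\mathcal L^a$. Every action has total flow $\sum_i\lambda_i$. Hence $d^a\le2\zeta\sum_i\lambda_i$, and (6) gives $a=a^*$.

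By (7), the total nominal regret from held actions is at most
$$C\sum_ke^{-cH_k}\,T_{F(k+2L)} .$$
This is finite, because $\ln T_{F(k+2L)}=o(H_k)$ and $H_k/\ln k\to\infty$.

*Step 2. The cost of a round.* Let $W_n$ be the sum of the gaps of the actions played for one episode each in steps 2 and 4 of round $n$. Always $W_n\le C$.

Now suppose that $\theta$ is generic. There are finitely many sets of actions, so we can decrease $\zeta$ until both of the following hold.

- If $\|\xi-\theta\|_\infty\le\zeta$, then $\xi\in\Theta$ has the same optimal action and contested lines as $\theta$. Moreover, every set attaining $\Gamma(\xi)$ attains $\Gamma(\theta)$.
- If $\hat\theta\in[0,1]^L$ is within $\zeta$ of $\theta$ on $O\cup\mathcal M$, then $a^*$ is its unique optimal action. This follows from (F1), since $b_\ell>1$ on the remaining lines.

Suppose that the coin in step 1 selects step 4 in some round of $[n/2,n)$ but not in round $n$. Suppose also that all rounds in $[n/2,n]$ are good. Then $\xi$ is within $\zeta$ of $\theta$ at the start of round $n$. The round plays $a^*$ and a cheapest cover, and it passes the test in step 3. Thus $W_n=\Gamma$.

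Since $k_m\ge m$, it follows that
$$\mathbb P(W_n\ne\Gamma\mid Y)\le n^{-1/2}+Ce^{-c\sqrt n}+C\sum_{m\ge n/2}e^{-cH_m}\to0 .$$

*Step 3. Averaging over the shift.* A round starts at $k\ge2$ only if $k$ is due. This has probability at most $z_k-z_{k-1}$. By (7), the index of a round that starts at $k$ tends to infinity with $k$, uniformly in $Y$. Therefore, for generic $\theta$,
$$\bar R(T_N)\le C+\sum_{k=2}^N(z_k-z_{k-1})(\Gamma+o(1))H_{k+2L}=(\Gamma+o(1))G_N .$$
For any $\theta\in\Theta$, using $W_n\le C$ instead gives $\bar R(T_N)=O(G_N)$.

Since $\bar R$ is nondecreasing, Lemma 2 transfers both bounds to $R(t)$. The policy is admissible because $G_N=O(H_N)$, $H_N=N^{p+o(1)}$ and $T_N=N^{p+1+o(1)}$. Theorem 1 gives the reverse inequality. $\square$

## Appendix C. Proof of Theorem 3

Write $V=V_\alpha(\theta)$, and note that $\ln T_k\sim\ln k$. Let $N_\ell(k)$ count the customers assigned to $\ell$ by time $T_k$, and put
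$$X_\ell(k)=\sum_{m\le k}H_mx^{A_m}_\ell .$$
By a random time change, $N_\ell(k)=\Pi_\ell(X_\ell(k))$ for a unit-rate Poisson process $\Pi_\ell$. The difference $N_\ell(k)-X_\ell(k)$ is a martingale with variance $\mathbb EX_\ell(k)$. Without reallocation,
$$N_\ell(k)-Q(T_k)\le D_\ell(T_k)\le N_\ell(k). \tag{8}$$

**Lemma C.1.** *For every $\eta>0$ there is $\zeta>0$ with the following properties.*

*(a) Every calendar that supports $\kappa-\zeta$ has rate at least $V-\eta$.*

*(b) Some calendar supports $\kappa+\zeta$, has rate at most $V+2\eta$, and belongs to $\mathcal C_n$ for all large $n$.*

*Proof.* Choose an integer $P_0\ge1$ with $\alpha\sum_{a\in S_0}d^a/P_0\le\eta$, and put $2\zeta=\alpha x_{\min}e^{-P_0}$. Repeat a given calendar $P_0$ times, and add $S_0$ at every multiple of $P_0$. This raises the supported vector by $2\zeta$ and the rate by at most $\eta$, which proves (a).

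For (b), apply this construction to a calendar that supports $\kappa$ and has rate at most $V+\eta$. Then round the dates down to a rational grid of mesh $h$. The result supports $e^{-h}(\kappa+2\zeta)$, which is at least $\kappa+\zeta$ for small $h$. $\square$

### C.1 Lower bound

Let $\rho>\limsup R(t)/\ln t$ be finite. Since $\sum_{k\le n}H_k(y_k-y_{k-1})\sim\alpha\ln n$, Lemmas 2 and A.1 give
$$\alpha M_n\le\rho y_n+C. \tag{9}$$

For $\ell\in\mathcal M$, define
$$Z_\ell(y)=\alpha\sum_{k\ge1:\,y_k\le y}x_\ell^{A_k}e^{y_k-y}.$$
Let $n$ be the last index with $y_n\le y$, so that $\ln n\sim e^y$. By (F2), $\mathbb EX_\ell(n)\le\bar R(T_n)/\phi_\ell=O(\ln n)$. Since $H_k\sim\alpha e^{y_k}$, we obtain $\mathbb EZ_\ell(y)\le C$.

The variance bound and (8) also give
$$D_\ell(T_n)/\ln n\le(1+o(1))Z_\ell(y)+o_{\mathbb P}(1).$$
By Lemma 3, $\mathbb P(Z_\ell(y)\ge\kappa_\ell-\zeta/2)\to1$ for every $\zeta>0$.

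Fix an integer $P$, and take $\eta,\zeta$ as in Lemma C.1. The function $e^yZ_\ell(y)$ is nondecreasing. Applying the last limit on a fine finite grid therefore shows that, with probability tending to one as $y\to\infty$,
$$Z_\ell(y+u)\ge\kappa_\ell-\zeta\qquad\text{for all }u\in[0,P)\text{ and }\ell\in\mathcal M. \tag{10}$$

Form a random calendar of length $P$ from the entries $(y_k-y,A_k)$ with $y<y_k<y+P$. Add $\lceil\max_{\ell\in\mathcal M}Z_\ell(y)/(\alpha x_{\min})\rceil$ copies of $S_0$ at date $0$. Its stock at $u$ is at least $Z_\ell(y+u)$. On the event (10), its rate is thus at least $V-\eta$.

Taking expectations,
$$\alpha\sum_{y<y_k<y+P}q_k+C\ge P(V-\eta)-o(1),$$
where $C$ does not depend on $P$ or $y$. Sum over $y=0,P,2P,\dots$ and compare with (9). This gives $\rho P+C\ge P(V-\eta)$. Let $P\to\infty$ and then $\eta\downarrow0$. $\square$

### C.2 Upper bound

Let $\theta$ be generic. At most $Cy^2$ entries have date at most $y$. An entry with date $y$ is therefore played in an episode $k$ with
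$$\exp(e^y)\le k\le\exp(e^y)+Cy^2,\qquad\text{so that}\qquad H_k=\alpha e^y+O(1). \tag{11}$$

Condition on all the $Y_n$. The dates of stage $n$ lie in $(Y_n+\mathbb Z/n!)\cap[2^n,2^{n+2})$. By (11), its entries are played within a deterministic set of $e^{O(n\ln n)}$ episodes. Each of these has length at least $c\exp(2^n)$.

Let $E_n$ be the event that all entries of stage $n$ are played in $n^{-3}$-typical episodes. Lemma 5 and a union bound give $\mathbb P(E_n^c)=O(n^{-2})$.

*Step 1. The cost of the calendars.* On $E_{n-2}$ and for large $n$, we have $\|\xi_n-\theta\|_\infty\le(n-2)^{-3}$. Then $\xi_n$ is generic and $\|\kappa(\xi_n)-\kappa\|_\infty\le1/n$. All rates in $\mathcal C_n$ are estimated within $O(n^{-2})$.

By Lemma C.1(b), on this event $\mathfrak c_n$ supports $\kappa+2/n$ and has true rate $r_n\le V+o(1)$. Always $r_n\le Cn$, so $\limsup\mathbb Er_n\le V$.

Put mass $\alpha d^a$ at the date of each entry with action $a$, and let $\nu$ be the expectation of this random measure. On $[2^n,2^{n+1})$, only stages $n-1$ and $n$ contribute. The calendar $\mathfrak c_n$ is independent of $Y_n,Y_{n+1},\dots$, since these variables do not affect episodes with $y_k<2^n$.

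Fix $y\in[2^n,2^{n+1})$, and let $g=\mathbb P(Y_n\le y)$. If $\mathfrak c_n$ has length $P$, an entry with date $u$ is copied at the dates $Y_n+u+rP$, $r\ge0$. Their total density at $y$ is at most
$$2^{-n}\Bigl(\frac{y-2^n}P+1\Bigr)\le\frac{g+n2^{-n}}P .$$
For an entry of $\mathfrak c_{n-1}$, of length $P'$, the corresponding bound is $(1+n2^{1-n})/P'$. A copy at $y$ is kept with probability $1-g$, independently.

Hence $\nu$ has a density that is at most
$$(g+n2^{-n})\,\mathbb Er_n+(1-g)(1+n2^{1-n})\,\mathbb Er_{n-1}\le V+o(1).$$
By (11), the calendars contribute at most
$$\int_0^{y_N}(e^y+C)\,\nu(dy)\le(V+o(1))\ln N$$
to $\bar R(T_N)$.

*Step 2. A crude bound for free episodes.* Fix $\zeta<\min_\ell\theta_\ell$ satisfying (6). Call episode $k$ *pessimistic* if $U_\ell(k)<\theta_\ell-\zeta$ for some $\ell$. For $q\le\theta_\ell-\zeta$,
$$\mathrm{kl}(q,\theta_\ell)\ge\mathrm{kl}(q,\theta_\ell-\zeta)+2\zeta^2 .$$
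Apply Chernoff's bound and sum over the number $m$ of samples. Episode $k$ is then pessimistic with probability at most $L\sum_{m\ge1}e^{-f(k)-2m\zeta^2}$. Since $\sum_kH_ke^{-f(k)}<\infty$, pessimistic episodes cost $O(1)$, and almost surely there are finitely many.

Let $B_N$ be the total length of the suboptimal free episodes up to $N$ that are not pessimistic. By (6), each of them uses a line with $U_\ell(k)>\theta_\ell+\zeta$. Charge the episode to such a line.

Let $m_0$ be the largest $m$ for which the mean of the first $m$ payoffs of some line errs by more than $\zeta/2$, or $0$ if there is none. Put $m_1=\max_\ell\sup_{u\ge0}(u-2\Pi_\ell(u))$. Both variables have exponential tails.

If episode $k$ is charged to $\ell$, Pinsker's inequality gives $D_\ell(T_{k-1})\le m_0+2f(k)/\zeta^2$. By (8),
$$X_\ell(k-1)\le2D_\ell(T_{k-1})+2Q(T_{k-1})+m_1. \tag{12}$$
If $k\le N$ is the last episode charged to $\ell$, the length charged to $\ell$ is at most $X_\ell(k-1)/x_{\min}+H_N$. Thus
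$$B_N\le C\Bigl(\ln N+m_0+m_1+\max_{k\le N}Q(T_k)\Bigr).$$
By Lemma 1, $B_N/\ln N$ is bounded in $L^2$. By the Borel–Cantelli lemma, it is also almost surely bounded.

This step did not use that $\theta$ is generic. Together with the count of entries, it gives $\bar R(T_N)=O(y_N^2\ln N)$ for every $\theta\in\Theta$. So the policy is uniformly good.

*Step 3. Free episodes are eventually optimal.* The following statements hold almost surely for large $k$. The time spent on suboptimal actions up to $T_k$ is $O(y_k^2\ln k)$. Hence (12) gives $D_\ell(T_{k-1})\ge k$ for $\ell\in O$. Pinsker's inequality and the law of the iterated logarithm then give
$$U_\ell(k)=\theta_\ell+O(k^{-1/3})\qquad\text{for }\ell\in O. \tag{13}$$

Let $k$ be free, with $Y_n\le y_k<Y_{n+1}$. By the Borel–Cantelli lemma, $E_{n-2}$ and $E_n$ hold. All entries dated up to $y_k$ in the current copy of $\mathfrak c_n$ have been played. By (11), for $\ell\in\mathcal M$,
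$$D_\ell(T_{k-1})\ge(1-n^{-3})(\kappa_\ell+2/n)\ln k-Cn\ge(\kappa_\ell+1/n)\ln k .$$

Since $\ln k\ge\exp(2^n)$, it follows that $\hat\theta_\ell=\theta_\ell+o(n^{-2})$ and $\mathrm{kl}(\hat\theta_\ell,U_\ell(k))\le K_\ell-c/n$. On the other hand, $\mathrm{kl}(\hat\theta_\ell,b_\ell-n^{-2})=K_\ell+O(n^{-2})$. Therefore $U_\ell(k)<b_\ell-n^{-2}$.

For $\ell\notin O\cup\mathcal M$, we have $U_\ell(k)\le1<b_\ell$. By (13) and (F1), episode $k$ plays $a^*$.

Thus $B_N/\ln N\to0$ almost surely. The $L^2$ bound gives $\mathbb EB_N=o(\ln N)$. With Step 1 and Lemma 2, this proves $\limsup R(t)/\ln t\le V$. $\square$

## Appendix D. Remaining proofs

### D.1 Proof of Lemma 1

Condition on the history at the start of episode $k$, including the action and any reallocation. The servers then form independent $M/M/1$ queues. Server $j$ has initial content $n_j$ and arrival rate at most $\mu_j-\varepsilon$.

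Let $X_j(u)$ be the number of arrivals minus potential completions in the first $u$ time units, and put
$$W_j=\sup_{r\le u}\bigl\{X_j(u)-X_j(r)+\varepsilon(u-r)/2\bigr\}.$$
By the reflection formula, the content after $u$ time units is
$$\max\Bigl\{n_j+X_j(u),\ \sup_{r\le u}\bigl(X_j(u)-X_j(r)\bigr)\Bigr\}\le(n_j-\varepsilon u/2)^++W_j .$$

Choose $\gamma>0$ so small that, for all $j$,
$$(\mu_j-\varepsilon)(e^{2\gamma}-1)+\mu_j(e^{-2\gamma}-1)+\gamma\varepsilon\le0 .$$
Time reversal and the maximal inequality for exponential supermartingales give $\mathbb P(W_j>w)\le e^{-2\gamma w}$. Hence $\mathbb Ee^{\gamma W_j}\le2$.

Since $\sum_j(n_j-h)^+\le(\sum_jn_j-h)^+$ for $h\ge0$, we obtain for $u\le H_k$
$$\mathbb Ee^{\gamma Q(T_{k-1}+u)}\le2^J\bigl(1+e^{-\gamma\varepsilon u/2}\,\mathbb Ee^{\gamma Q(T_{k-1})}\bigr).$$
With $u=H_k\to\infty$, this recursion is eventually a contraction. That bounds the moments at the times $T_k$, and the same inequality then bounds them at all times. $\square$

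### D.2 Proof of Lemma 2

The expected number of arrivals assigned to $\ell$ by time $t$ is $\mathbb E\int_0^tx_\ell^{A(u)}du$. It differs from $\mathbb ED_\ell(t)$ by at most $\mathbb EQ(t)$ plus the expected number of reassignments. Without reallocation, this difference is bounded by Lemma 1.

Now consider long episodes, and put $p_k=\mathbb P(A_k\ne a^*)$. Splitting $Q$ at $2\gamma^{-1}\ln k$ and using Lemma 1 gives
$$\mathbb E\bigl[Q(T_{k-1})\mathbf 1\{A_k\ne A_{k-1}\}\bigr]\le2\gamma^{-1}(p_{k-1}+p_k)\ln k+Ck^{-2}.$$
Let $T_n\le t<T_{n+1}$. The expected number of reassignments at $T_n$ is at most $C$. So the difference is at most $C+C\sum_{k\le n}p_k\ln(k+1)$.

We have $\bar R(t)\ge c\sum_{k\le n}p_kH_k$ and $\ln k=o(H_k)$. Hence, for every $\delta>0$,
$$\Bigl|\mathbb ED_\ell(t)-\mathbb E\int_0^tx_\ell^{A(u)}du\Bigr|\le\delta\bar R(t)+C_\delta .$$
Multiply by $\theta_\ell$ and sum to get the first claim. The second follows from (F2). $\square$

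### D.3 Proof of Lemma 3

Obtain $\theta'$ by raising $\theta_\ell$ slightly above $b_\ell$. By (F3), $\theta'\in\Theta$, and $a^*$ is suboptimal for $\theta'$. Let $\omega$ be a regret exponent of the policy at $\theta'$. Choose $\chi,\omega'>0$ with
$$\chi\,\mathrm{kl}(\theta_\ell,\theta'_\ell)<\omega'<1-\omega .$$

Let $E$ be the event that $a^*$ is in force during at least half of $[0,t]$. Lemma 2 and Markov's inequality give $\mathbb P^\theta(E)\to1$ and $\mathbb P^{\theta'}(E)=O(t^{\omega-1})$.

Let $l_m$ be the log-likelihood ratio of $\theta$ against $\theta'$ for the first $m$ payoffs of $\ell$. The log-likelihood ratio of the whole history is $l_{D_\ell(t)}$. Therefore
$$\mathbb P^\theta(D_\ell(t)\le\chi\ln t)\le\mathbb P^\theta(E^c)+\mathbb P^\theta\Bigl(\max_{m\le\chi\ln t}l_m>\omega'\ln t\Bigr)+t^{\omega'}\mathbb P^{\theta'}(E).$$
The middle term vanishes by the strong law of large numbers, and the other two vanish by the bounds above. For a uniformly good policy, let $\omega\downarrow0$ and $\theta'_\ell\downarrow b_\ell$. $\square$

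### D.4 Proof of Lemma 4

By (3), $y_k\to\infty$, so $G_n\to\infty$. Iterate $k_{r+1}=F_1(k_r)$ from a large $k_0$. Then $y_{k_{r+1}}-y_{k_r}\le2$ and $H_{k_{r+1}}\ge2\ln k_{r+1}\ge2H_{k_r}$. For $k_r<n\le k_{r+1}$,
$$G_n\le G_{k_0}+2\sum_{m\le r}H_{k_m}+2H_n\le G_{k_0}+6H_n .$$

Next, let $s_k\downarrow0$ so slowly that $F(k)=\max\{k+1,F_{s_k}(k)\}$ satisfies $\Delta_k:=y_{F(k)}-y_k\to1$. Then $\ln F(k)=o(H_k)$. Take $k_0$ with $\Delta_k\ge1/2$ for $k\ge k_0$, and define
$$g_m=\max\bigl(\{1\}\cup\{1/\Delta_k:\ k_0\le k<m\le F(k)\}\bigr),\qquad z_n=\sum_{m\le n}g_m(y_m-y_{m-1}).$$
Each $k$ occurs in only finitely many of these maxima, so $g_m\to1$. By construction, $z_{F(k)}-z_k\ge1$ for $k\ge k_0$. $\square$

### D.5 Proof of Lemma 5

Suppose that $A_k$ uses $\ell$, and write $x=x^{A_k}_\ell$. The number of completions on $\ell$ in episode $k$ is at least the number of new arrivals assigned to $\ell$, minus $Q(T_k)$.

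Given the past and $A_k$, the number of these arrivals is Poisson with mean $xH_k$. It is below $(1-\zeta/2)xH_k$ with probability at most $e^{-\zeta^2x_{\min}H_k/8}$. Lemma 1 gives $\mathbb P(Q(T_k)>\zeta x_{\min}H_k/2)\le Ce^{-c\zeta H_k}$.

The payoffs of $\ell$ in the episode form an initial segment of an i.i.d. sequence. By Hoeffding's inequality, the probability that some initial segment of length $m\ge x_{\min}H_k/2$ has a mean that errs by more than $\zeta$ is at most
$$\sum_{m\ge x_{\min}H_k/2}2e^{-2m\zeta^2}\le C\zeta^{-2}e^{-\zeta^2x_{\min}H_k}.$$
Add these bounds over the lines. $\square$

### D.6 Proof of Corollary 1

By Theorems 1 and 2, it suffices to give a clock and compute $G$.

(i) Take $y_k=\ln\ln\ln k/\ln\beta$ for $k\ge16$, and $y_k=0$ before. Since $\ln\ln F_s(k)=\beta\ln\ln k+O(1)$, condition (3) holds. Substituting $u=\ln k$,
$$G_n\sim\frac\alpha{\ln\beta}\int_e^{\ln n}\frac{u^{\beta-1}}{\ln u}\,du\sim\frac{\alpha\ln^\beta n}{\beta\ln\beta\,\ln\ln n}.$$
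Finally, $\ln T_n\sim\ln n$.

(ii) Let $\Phi(u)=\int_1^udr/\Lambda(r)$, so that $\Phi(e^u)=\Phi(u)+1$. Take $y_k=\Phi(k)$ for $k\ge1$. Then
$$y_{F_s(k)}-y_k=1+\Phi(\ln\ln(sH_k))-\Phi(\ln\ln k)+o(1).$$
The two arguments differ by $O(1)$ and $\Phi'\to0$, so (3) holds.

The recursion for $\Lambda$ gives first $\Lambda'/\Lambda\le1$ and then $\Lambda'(u)/\Lambda(u)\le2/u$, almost everywhere. Hence $\Lambda(\ln k)$ is slowly varying. By Karamata's theorem,
$$G_n\sim\sum_{3\le k\le n}\frac{\alpha k^{p-1}}{\Lambda(\ln k)}\sim\frac{H_n}{p\,\Lambda(\ln n)}.\qquad\square$$

### D.7 Proof of Proposition 1

Suppose that the limit superior is finite. Take the bounded sequence $y_k=1-(\ln\ln k)^{-\delta}$ for $k\ge16$, and $y_k=0$ before. The sum $\sum_{k\le n}H_k(y_k-y_{k-1})$ has order $\ln^\beta n/(\ln\ln n)^{1+\delta}$. Lemmas 2 and A.1 show that $M_n$ is bounded.

So almost surely only finitely many episodes are suboptimal, and a line $\ell\in\mathcal M$ has finitely many completions. Choose $m$ with $\mathbb P^\theta(D_\ell(t)\le m)\ge1/2$ for all $t$.

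Take $\theta'$ as in Appendix D.3. Each payoff of $\ell$ changes the likelihood ratio by a bounded factor, so $\mathbb P^{\theta'}(D_\ell(t)\le m)\ge c^m/2$ for all $t$. Since $\ell\in O(\theta')$, this contradicts the hypothesis. $\square$

### D.8 Proof of Proposition 2

We reduce from Subset Sum [14]: given positive integers $u_1,\dots,u_n$ and $B\le\Sigma:=\sum_iu_i$, decide whether some subset sums to $B$. Fix $\delta\in(0,1/4)$.

Take customer types $0,\dots,n$, all compatible with two servers, and set
$$\lambda_0=1,\quad\lambda_i=u_i,\quad\varepsilon=1,\quad\mu_1=B+\delta+1,\quad\mu_2=\Sigma+3 .$$
The constraint of server 2 is never tight. In the coordinates $x_{i1}$, the feasible set is the box $0\le x_{i1}\le\lambda_i$ cut by $\sum_ix_{i1}\le B+\delta$.

A vertex has at most one coordinate strictly inside its interval. Because $B+\delta$ is not an integer, it has one exactly when the cut is tight. Thus all vertices are nondegenerate.

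Let $\theta_{i2}=1/2$ for all $i$, let $\theta_{01}=1/4$, and let $\theta_{i1}=1/2-\delta$ for $i\ge1$. The unique optimum sends everyone to server 2, and $b_\ell=1/2$ for every line. So $\theta$ is generic, every line to server 1 is contested, and
$$d^a=\tfrac14x^a_{01}+\delta\sum_{i\ge1}x^a_{i1}.$$

A vertex with $0<x_{01}<1$ exists exactly when a subset sums to $B$, and then $x_{01}=\delta$. If there is no such subset, $\Gamma\ge1/4$. Otherwise, this vertex and the pivots of the lines $(i1)$, $i\ge1$, give $\Gamma\le\delta(1+2\Sigma)$.

Taking $\delta=2^{-m}/(4+8\Sigma)$ separates the two cases by a factor $2^m$. In both cases the pivot of line $(01)$ has gap $1/4$, which proves the second claim. $\square$

### D.9 Proof of Proposition 3

Take a calendar that supports $\kappa$, and fix $\ell\in\mathcal M$. For the entries that use $\ell$, write $z_m=\alpha x_\ell^{a_m}$.

The quantity $\max\{\kappa_\ell,e^u\sigma_\ell(u)\}$ equals $\kappa_\ell$ before any entry is counted, and ends at no less than $\kappa_\ell e^P$. Just before entry $m$ it is at least $\kappa_\ell e^{u_m}$. So that entry multiplies it by at most $1+z_mK_\ell$. Hence $\sum_m\ln(1+z_mK_\ell)\ge P$.

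Since $\psi$ is increasing,
$$\sum_mz_m=\frac1{K_\ell}\sum_m\psi(z_mK_\ell)\ln(1+z_mK_\ell)\ge\frac P{K_\ell}\psi(\alpha\underline x_\ell K_\ell).$$
The lower bound now follows from (F2).

For the upper bound, let $z=\alpha x_\ell^{a(\ell)}$. Place $a(\ell)$ at every multiple of $\ln(1+zK_\ell)$ in $[0,P)$, with $\lceil\kappa_\ell/z\rceil$ extra copies at date $0$. The stock of $\ell$ is at least $\kappa_\ell+z$ just after each of these dates, and at least $\kappa_\ell$ until the next. Do this for every $\ell\in\mathcal M$, use (F3), and let $P\to\infty$. $\square$

## References

1. S. van Kempen, J. Sanders, F. Sloothaak and M. G. Wolf. Learning payoffs while routing in skill-based queues. arXiv:2412.10168, 2024. Also in *Stochastic Systems*, doi:10.1287/stsy.2024.0095. Numbering follows the arXiv version.
2. X. Fu and E. Modiano. Optimal routing to parallel servers with unknown utilities—multi-armed bandit with queues. *IEEE/ACM Transactions on Networking*, 2023.
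3. T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 1985.
4. A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics* 17, 1996.
5. A. Salomon, J.-Y. Audibert and I. El Alaoui. Regret lower bounds and extended Upper Confidence Bounds policies in stochastic multi-armed bandit problem. arXiv:1112.3827, 2011.
6. H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society* 58, 1952.
7. O. Cappé, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics* 41, 2013.
8. W. Dai, Y. Gai, B. Krishnamachari and Q. Zhao. The non-Bayesian restless multi-armed bandit: a case of near-logarithmic regret. *ICASSP*, 2011.
9. V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics* 44, 2016.
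10. D. Provodin, P. Gajane, M. Pechenizkiy and M. Kaptein. The impact of batch learning in stochastic bandits. arXiv:2111.02071, 2021.
11. M.-Y. Kao, J. H. Reif and S. R. Tate. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. *Information and Computation* 131, 1996.
12. M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *ACM SIGACT News* 37, 2006.
13. D. Bertsimas and J. N. Tsitsiklis. *Introduction to Linear Optimization*. Athena Scientific, 1997.
14. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
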